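# A Short Proof of the Limit Theory for Robust Neighborhood Truncation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Andersen, Dobrev and Schaumburg (2014) on robust neighborhood truncation (RNT) estimators of integrated power variation. The theorem covers estimators that omit the maximum in at least one of their two layers of order statistics. Observations are equally spaced and free of noise, the price has finitely many jumps, and volatility is càdlàg and bounded away from zero. The estimators are then consistent, and they obey a stable central limit theorem if volatility is an Itô process with finitely many jumps. Three steps shorten the argument. First, the bias due to drift and leverage is expressed through one deterministic even function, so no derivative is estimated along the data. Second, stable convergence follows from the classical limit theorem for finitely dependent sequences, without a martingale limit theorem. Third, a single counting bound removes both price jumps and volatility jumps.

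**Keywords:** Robust Neighborhood Truncation, Integrated Quarticity, Power Variation, Stable Convergence, High-Frequency Data

**JEL classification:** C14; C22; C58.

## 1 Introduction

Intraday returns allow the variation of an asset price to be measured without a parametric model, see Andersen and Bollerslev (1998) and Barndorff-Nielsen and Shephard (2002). The objects of interest are the integrated powers of the spot volatility $\sigma$,

$$PV(p)=\int_0^1|\sigma_u|^p\,du .$$

The case $p=2$ is the integrated variance. The case $p=4$ is the integrated quarticity, which determines how precisely the variance can be estimated.

Price jumps distort sums of powers of returns, and the distortion grows with $p$. Andersen, Dobrev and Schaumburg (2014), henceforth ADS, address this with RNT estimators, which apply two layers of order statistics to each block of adjacent returns. Their Proposition 1 gives consistency and a stable central limit theorem (CLT) under the conditions recalled in Sections 2.1 and 3.1 below.[^1]

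The statement is simple, but the known route to it is long. The blocks overlap, the functional has kinks, and volatility may be correlated with the price. ADS treat the minimum of two returns in detail and then extend the argument to the RNT family. For the two central approximation estimates they refer to Barndorff-Nielsen, Graversen, Jacod, Podolskij and Shephard (2006), henceforth BNGJPS, and to Barndorff-Nielsen, Graversen, Jacod and Shephard (2006), henceforth BNGJS. Volatility jumps are also handled by reference to BNGJPS.

This paper proves the full proposition without using any limit theorem from the high-frequency literature. The first simplification concerns the bias. We take expectations before expanding the functional, which reduces the problem to the fact that an even function differentiable at the origin has zero gradient there. The second concerns stable convergence. Homogeneity turns volatility into a scalar weight on a stationary sequence, and the CLT of Hoeffding and Robbins (1948) then suffices. The third concerns jumps. Price and volatility jumps affect boundedly many blocks, and we discard these blocks together.

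Section 2 describes the setting, the estimators and the existing proofs. Section 3 states the results and explains the argument. Section 4 concludes. The Appendix contains the complete proofs.

[^1]: The numbering of results in ADS refers to their December 2012 version.

## 2 Overview of the Estimation Problem

### 2.1 The Theoretical Setting

We work on $[0,1]$, on a filtered probability space satisfying the usual conditions. Brownian motions are relative to the filtration $(\mathcal F_t)$. A *finite activity jump process* is an adapted, càdlàg, piecewise constant process that starts at zero and almost surely has finitely many jumps. The assumptions are those of ADS.

**Assumption 1** The log-price is

$$Y_t=Y_0+\int_0^t a_u\,du+\int_0^t\sigma_{u-}\,dB_u+J_t. \tag{1}$$

Here $B$ is a Brownian motion, $a$ is predictable and locally bounded, $\sigma$ is adapted and càdlàg with $\inf_{t\le1}|\sigma_t|>0$ almost surely, and $J$ is a finite activity jump process.

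**Assumption 1A** The volatility is

$$\sigma_t=\sigma_0+\int_0^t\tilde a_u\,du+\int_0^t\tilde\sigma_{u-}\,dB_u+\int_0^t\tilde v_{u-}\,dW_u+\tilde J_t. \tag{2}$$

Here $W$ is a Brownian motion with $[B,W]=0$, $\tilde a$ is predictable and locally bounded, $\tilde\sigma$ and $\tilde v$ are adapted and càdlàg, and $\tilde J$ is a finite activity jump process.

Write $\iota=\sqrt{-1}$. A sequence $T_N$ converges *stably* to the mixed normal law $\mathcal N(0,\Sigma)$, where $\Sigma\ge0$ is random, if

$$E\big[Ue^{\iota\lambda T_N}\big]\to E\big[Ue^{-\lambda^2\Sigma/2}\big]\quad\text{for all real }\lambda\text{ and all bounded random variables }U. \tag{3}$$

This agrees with the usual definition, by Lévy's continuity theorem applied to the measures $U\,dP$ with $U\ge0$. Adding an $o_P(1)$ term to $T_N$ preserves (3).

### 2.2 Robust Neighborhood Truncation Estimators

We observe the returns $r_i=Y_{i/N}-Y_{(i-1)/N}$, $i=1,\dots,N$. Fix a block length $m$. A functional $g:\mathbb R^m\to\mathbb R$ defines the estimator

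$$\widehat{PV}_N(g)=\frac1{N-m+1}\sum_{i=1}^{N-m+1}g\big(\sqrt N r_i,\dots,\sqrt N r_{i+m-1}\big).$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard normals and put $Z=(\varepsilon_1,\dots,\varepsilon_m)$. For $x\in\mathbb R^m$, let $|x|$ be the Euclidean norm and let $|x|_{(k)}$ be the $k$-th smallest of $|x_1|,\dots,|x_m|$. Let $q_j$ return the $j$-th smallest of its arguments.

Choose $\boldsymbol I=(k_1,\dots,k_H)$ with $1\le k_1<\dots<k_H\le m$, and choose $1\le j\le H$. The two layers of the RNT functional are[^2]

$$f_k(x)=\frac{|x|_{(k)}^p}{E|Z|_{(k)}^p},\qquad 
g^{RNT}(x)=\frac{q_j\big(f_{k_1}(x),\dots,f_{k_H}(x)\big)}{E\,q_j\big(f_{k_1}(Z),\dots,f_{k_H}(Z)\big)} . \tag{4}$$

The estimator is $RNT_N(\boldsymbol I;j,m,p)=\widehat{PV}_N(g^{RNT})$. The MinRV and MedRV estimators of Andersen, Dobrev and Schaumburg (2012) are special cases with $H=1$.

[^2]: The display defining the second normalizing constant in Section 3.1 of ADS is written in terms of $H$ independent normals. The constant in (4) is the one that makes the local estimator unbiased, and it is the one used in their Table 1, Panels C and D.

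### 2.3 Existing Proofs

The established method is that of BNGJPS. It compares each block of returns with the Gaussian block obtained by holding volatility fixed, and it has two substantial parts.

The first part is a stable CLT for the Gaussian blocks. It is derived from the martingale limit theorem in Jacod and Shiryaev (2003, Theorem IX.7.28). Overlapping blocks must first be re-indexed or grouped into martingale differences. Five conditions are then checked, one of them against every bounded martingale orthogonal to $B$.

The second part bounds the comparison error, whose crude size is the same as that of the limit. The functional is linearized, and the variation of its gradient between the true and the Gaussian block is estimated. A neighborhood of the set where the functional is not smooth needs separate treatment. The leading term is finally shown to be odd in the Brownian motions.

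BNGJS give a detailed exposition of this method, and Podolskij and Vetter (2010) give a sketch. Jacod and Protter (2012, Section 11.2) develop it for general functions of overlapping blocks. It is adapted to order statistics by Christensen, Oomen and Podolskij (2010), to ranges by Christensen and Podolskij (2012), and to path functionals by Duembgen and Podolskij (2014). Recent work on quarticity, such as Guo (2026), also rests on the martingale limit theorem. Mykland and Zhang (2009) offer another route, which justifies locally constant volatility through a contiguous change of measure and a limit theorem for the likelihood ratio.

## 3 Limit Theory for the RNT Estimators

### 3.1 Theory

For a functional $g$, put $\gamma_k=g(\varepsilon_{k+1},\dots,\varepsilon_{k+m})$ and

$$\eta(g)=\operatorname{Var}(\gamma_0)+2\sum_{k=1}^{m-1}\operatorname{Cov}(\gamma_0,\gamma_k). \tag{5}$$

The following is Proposition 1 of ADS, with its constant made explicit.

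**Proposition 1** *Suppose that (i) Assumption 1 holds, (ii) $k_H<m$ or $j<H$, and (iii) $p$ is a positive even integer. Then, as $N\to\infty$,*

$$RNT_N(\boldsymbol I;j,m,p)\xrightarrow{P}\int_0^1\sigma_u^p\,du .$$

*If Assumption 1A also holds, then*

$$\sqrt N\Big(RNT_N(\boldsymbol I;j,m,p)-\int_0^1\sigma_u^p\,du\Big)\xrightarrow{\text{stable}}\mathcal N\Big(0,\ \eta(g^{RNT})\int_0^1\sigma_u^{2p}\,du\Big).$$

The proof uses only three properties of the functional. For some constant $C$ and all $x,y\in\mathbb R^m$:

- **(G1)** $g(cx)=|c|^pg(x)$ for every real $c$, and $Eg(Z)=1$.
- **(G2)** $|g(x)-g(y)|\le C(|x|+|y|)^{p-1}|x-y|$.
- **(G3)** $|g(x)|\le C|x|_{(m-1)}^p$.

We therefore prove the following statement and verify (G1)–(G3) for $g^{RNT}$ at the end.

**Proposition 2** *Let $p\ge1$ be real, let $m\ge2$, and let $g$ satisfy (G1)–(G3). Under Assumption 1, $\widehat{PV}_N(g)\to PV(p)$ in probability. Under Assumptions 1 and 1A,*

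$$\sqrt N\big(\widehat{PV}_N(g)-PV(p)\big)\xrightarrow{\text{stable}}\mathcal N\big(0,\ \eta(g)\,PV(2p)\big).$$

Four comments describe the proof and its sources.

First, a normalized block without jumps equals $\sigma Z+N^{-1/2}Q\theta$ up to a negligible error. The vector $\theta$ collects the local values of $a$, $\tilde\sigma$ and $\tilde v$. The random matrix $Q$ is unchanged when both Brownian motions change sign. This expansion and its parity come from BNGJPS. The difference lies in how we use them. By homogeneity, the conditional mean of the functional at this approximation is exactly

$$|\sigma|^p\,\psi\Big(\frac{\theta}{\sigma\sqrt N}\Big),\qquad\text{where }\psi(y)=E\,g(Z+Qy).$$

The bias problem is thus the single deterministic statement $\psi(y)=1+o(|y|)$, which is Lemma 5. No continuity of $\nabla g$ is needed, and no neighborhood of the kinks is removed.

Second, the leading term is a weighted sum of a stationary, finitely dependent sequence. Lemma 4 treats it by approximating the weight with step functions, so the blocks need no re-indexing or grouping into martingale differences. The devices in that lemma are known. Testing stable convergence on a generating family goes back to Rényi (1963) and Aldous and Eagleson (1978). Step approximation of random weights is discussed by Corcuera, Nualart and Podolskij (2014).

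Third, the bound on blocks containing a jump follows the idea of Barndorff-Nielsen, Shephard and Winkel (2006) and ADS. We apply it to volatility jumps as well, so their compensator plays no role.

Fourth, the contribution is the proof. We know of no earlier proof of Proposition 1 that avoids both the martingale limit theorem and the gradient estimates. The general theorems cited in Section 2.3 cover cases that we do not, such as non-homogeneous functionals and infinite activity jumps in volatility.

### 3.2 Illustration

For MinRV, $g(x)=\frac{\pi}{\pi-2}\min(x_1^2,x_2^2)$, and the gradient is discontinuous across the lines $|x_1|=|x_2|$. A pathwise linearization has to account for the blocks that are pushed across these lines by drift or leverage. Lemma 5 needs only that $Z$ itself almost surely avoids them. The ADS quarticity estimators RMinRQ and RMedRQ have $m=5$, $\boldsymbol I=(3,4,5)$ and $j=1,2$. Their kinks are more numerous, but the proof never has to locate them.

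Condition (ii) enters only through (G3). If it fails, then $g^{RNT}(x)\ge c\max_l|x_l|^p$ for some $c>0$. A price jump then contributes a term of order $N^{p/2-1}$ to the estimator, which does not vanish for $p\ge2$.

## 4 Conclusion

Under the assumptions of ADS, the limit theory for RNT estimators follows from three properties of the functional. Homogeneity and evenness give the stable limit and cancel the bias. A local Lipschitz bound controls the approximation errors. Domination by the second largest absolute return removes the jumps. The only central limit theorem required is the classical one for stationary, finitely dependent sequences.

## A Proofs of Propositions

Sections A.1–A.5 prove Proposition 2. In them, $g$ satisfies (G1)–(G3) and we write $\eta=\eta(g)$ and $PV=PV(p)$. Section A.6 deduces Proposition 1.

### A.1 Basic Setting

Besides basic Itô calculus and the Burkholder–Davis–Gundy (BDG) inequality, we use three classical facts.

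- **(F1)** Let $(\zeta_i)$ be strictly stationary, $d$-dependent and centered, with $E|\zeta_0|^3<\infty$. Then $n^{-1/2}\sum_{i=1}^n\zeta_i$ converges in law to $\mathcal N\big(0,\sum_{|k|\le d}E\zeta_0\zeta_k\big)$, possibly degenerate (Hoeffding and Robbins, 1948).
- **(F2)** A locally Lipschitz function on $\mathbb R^m$ is differentiable almost everywhere (Rademacher's theorem).
- **(F3)** If $\varphi$ is a semimartingale and $h^N$ are predictable processes tending to zero uniformly in $(\omega,t)$, then $\int_0^1h^N\,d\varphi\to0$ in probability (Jacod and Shiryaev, 2003, Theorem I.4.31).

We may assume that $a$, $\sigma$ and $1/\sigma$ are bounded and, under Assumption 1A, that $\tilde a$, $\tilde\sigma_-$ and $\tilde v_-$ are bounded too. Indeed, there are stopping times $\tau$ with $P(\tau\le1)$ arbitrarily small such that $\sigma$ and $1/\sigma$ are bounded on $[0,\tau)$ and the other coefficients are bounded on $(0,\tau]$. Multiply the latter by $1_{(0,\tau]}$. Stop $\sigma$ and $\tilde J$ just before $\tau$, taking $\sigma\equiv1$ and $\tilde J\equiv0$ on $\{\tau=0\}$, and redefine $Y$ by (1). The assumptions still hold, and nothing changes on $\{\tau>1\}$. Each side of (3) changes by at most $2\sup|U|\,P(\tau\le1)$, and convergence in probability transfers in the same way.

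### A.2 Notation and Preliminary Bounds

Let $t_i=i/N$. Block $i$ is the interval $I_i=(t_i,t_{i+m}]$. Unless indicated otherwise, sums over $i$ run from $0$ to $N-m$. Each time point lies in at most $m$ blocks. Write $\sigma_i=\sigma_{t_i}$ and $E_i=E[\,\cdot\mid\mathcal F_{t_i}]$. The $L^q$ norm is $\|\cdot\|_q$, and $C$ denotes constants that do not depend on $i$ or $N$.

Put $X=Y-J$. For any process $A$, define

$$\Delta_iA=\sqrt N\,\big(A_{t_{i+l}}-A_{t_{i+l-1}}\big)_{l=1,\dots,m}\in\mathbb R^m,$$

and set $Z_i=\Delta_iB$ and $\xi_i=g(Z_i)-1$. For a family of random vectors $x=(x_i)$, put

$$V_N(x)=\frac1N\sum_i g(x_i),\qquad\text{so that}\qquad\widehat{PV}_N(g)=\frac N{N-m+1}V_N(\Delta Y).$$

A family has *bounded moments* if $\sup_{i,N}\|x_i\|_q<\infty$ for every finite $q$. By BDG, this holds for $\Delta X=(\Delta_iX)$ and for $\sigma Z=(\sigma_iZ_i)$. For two such families, (G2) and the Cauchy–Schwarz inequality give $\|g(x_i)-g(y_i)\|_1\le C\|x_i-y_i\|_2$. Hence

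$$\|V_N(x)-V_N(y)\|_1\le C\Big(\frac1N\sum_i\|x_i-y_i\|_2^2\Big)^{1/2}. \tag{6}$$

Next, let $\zeta_i$ be square integrable and $\mathcal F_{t_{i+m}}$-measurable, with $E_i\zeta_i=0$. Then $E\zeta_i\zeta_k=0$ for $|i-k|\ge m$, so

$$E\Big(\sum_i\zeta_i\Big)^2\le2m\sum_iE\zeta_i^2 . \tag{7}$$

In particular, for a bounded adapted process $w$,

$$S_N(w):=\frac1{\sqrt N}\sum_iw_{t_i}\xi_i\qquad\text{satisfies}\qquad E\,S_N(w)^2\le\frac CN\sum_iEw_{t_i}^2 . \tag{8}$$

Finally, (G1) gives the identity

$$V_N(\sigma Z)=\frac1N\sum_i|\sigma_i|^p+\frac1{\sqrt N}S_N(|\sigma|^p). \tag{9}$$

### A.3 Consistency

**Lemma 3** *Under Assumption 1, $V_N(\Delta X)\to PV$ in probability.*

**Proof.** By (8), (9) and the convergence of Riemann sums of càdlàg paths, $V_N(\sigma Z)\to PV$ in probability. The Itô isometry gives

$$\frac1N\sum_i\|\Delta_iX-\sigma_iZ_i\|_2^2\le\frac CN+C\,E\int_0^1\sup_{(s-m/N)^+\le u\le s}(\sigma_s-\sigma_u)^2\,ds .$$

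The right side tends to zero by bounded convergence, because each path of $\sigma$ has at most countably many discontinuities. Now apply (6). ∎

### A.4 The CLT

We begin with the leading term.

**Lemma 4** *If $w$ is bounded, adapted and càdlàg, then $S_N(w)$ converges stably to $\mathcal N\big(0,\eta\int_0^1w_t^2\,dt\big)$.*

**Proof.** Since $S_N$ is linear in $w$, it suffices to show that, for every $U\in L^2$,

$$E\big[Ue^{\iota S_N(w)}\big]\to E\Big[U\exp\Big(-\frac\eta2\int_0^1w_t^2\,dt\Big)\Big]. \tag{10}$$

*Deterministic weights.* Let $w$ and $h$ be deterministic step functions. Partition $[0,1]$ into finitely many intervals $A$ on whose interiors they take constant values $w_A$ and $h_A$. Discarding boundedly many terms near the endpoints gives

$$S_N(w)+\int_0^1h\,dB=\sum_A\frac1{\sqrt N}\sum_{i:\,[t_i,t_{i+m}]\subset\operatorname{int}A}\big(w_A\xi_i+h_AZ_{i,1}\big)+o_P(1),$$

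where $Z_{i,1}$ is the first coordinate of $Z_i$. The inner sums are independent. Each consists of $N|A|+O(1)$ terms of a centered, stationary, $(m-1)$-dependent sequence whose law does not depend on $N$.

As $g$ is even, replacing $B$ by $-B$ shows that $E[\xi_iZ_{k,1}]=0$ for all $i$ and $k$. By (F1), the left side therefore converges in law to $\mathcal N(0,\eta\int w^2+\int h^2)$. This proves (10) for $U=\exp(\iota\int h\,dB)$.

These exponentials span a dense subspace of the square integrable functionals of $B$, by uniqueness of Fourier transforms. Both sides of (10) are linear in $U$ and bounded by $\|U\|_2$. Neither changes when $U$ is replaced by $E[U\mid B]$. Hence (10) holds for every $U\in L^2$.

*Random weights.* Put $w^k_t=k^{-1}\lfloor k\,w_{\lfloor kt\rfloor/k}\rfloor$. This process is adapted and has finitely many possible paths, each a step function. For each such path $f$, apply the deterministic case to $f$ and $U1_{\{w^k=f\}}$. Summing over $f$ gives (10) for $w^k$. By (8) and bounded convergence,

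$$\limsup_{N\to\infty}E\big(S_N(w)-S_N(w^k)\big)^2\le C\,E\int_0^1(w_t-w_t^k)^2\,dt\longrightarrow0\quad\text{as }k\to\infty .$$

The right side of (10) for $w^k$ also converges to that for $w$. This proves (10). ∎

The next lemma disposes of drift and leverage.

**Lemma 5** *Let $Z\sim\mathcal N(0,I_m)$, and let $Q$ be a random $m\times3$ matrix with all moments finite. Suppose that $(-Z,Q)$ and $(Z,Q)$ have the same law. Then $\psi(y)=Eg(Z+Qy)$ satisfies $\psi(y)=1+o(|y|)$ as $y\to0$ in $\mathbb R^3$.*

**Proof.** The symmetry and the evenness of $g$ give $\psi(y)=Eg(-Z+Qy)=Eg(Z-Qy)$. Hence

$$\frac{\psi(y)-1}{|y|}=E\left[\frac{g(Z+Qy)+g(Z-Qy)-2g(Z)}{2|y|}\right].$$

The integrand tends to zero whenever $g$ is differentiable at $Z$, which holds almost surely by (F2). For $|y|\le1$ it is bounded in absolute value by $C(|Z|+|Q|)^p$, by (G2). Dominated convergence finishes the proof. ∎

Now impose Assumption 1A, and let $\sigma^c=\sigma-\tilde J$. Define $x_i\in\mathbb R^m$ by

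$$x_{i,l}=\sqrt N\int_{t_{i+l-1}}^{t_{i+l}}\Big(a_s\,ds+\big(\sigma_i+\sigma^c_s-\sigma^c_{t_i}\big)\,dB_s\Big),\qquad l=1,\dots,m. \tag{11}$$

This family has bounded moments, by BDG. The integrand against $B$ agrees with $\sigma_{s-}$ up to and including the first jump time of $\tilde J$ after $t_i$. Thus $x_i=\Delta_iX$ almost surely on the event that $\tilde J$ has no jump in $I_i$.

**Lemma 6** *Under Assumptions 1 and 1A, the family (11) satisfies*

$$\sqrt N\big(V_N(x)-PV\big)\xrightarrow{\text{stable}}\mathcal N\big(0,\eta\,PV(2p)\big).$$

**Proof.** Let $\theta_s=(a_s,\tilde\sigma_{s-},\tilde v_{s-})'$ for $s\in(0,1]$, and $\theta_s=0$ otherwise. Its backward average

$$\bar\theta_i=N\int_{t_i-1/N}^{t_i}\theta_s\,ds$$

is bounded and $\mathcal F_{t_i}$-measurable. Let $Q_i$ be the $m\times3$ matrix with $l$-th row

$$\Big(1,\ \ N\int_{t_{i+l-1}}^{t_{i+l}}(B_s-B_{t_i})\,dB_s,\ \ N\int_{t_{i+l-1}}^{t_{i+l}}(W_s-W_{t_i})\,dB_s\Big).$$

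By Lévy's characterization, $(B,W)$ is a planar Brownian motion. So $(Z_i,Q_i)$ is independent of $\mathcal F_{t_i}$ and has all moments finite. By scaling, its law does not depend on $i$ or $N$. Replacing $(B,W)$ by $(-B,-W)$ turns it into $(-Z_i,Q_i)$. Thus Lemma 5 applies, with one function $\psi$ for all $i$ and $N$.

Put

$$y_i=\sigma_iZ_i+N^{-1/2}Q_i\bar\theta_i,\qquad D_i=g(y_i)-g(\sigma_iZ_i).$$

The family $y=(y_i)$ has bounded moments. By (9),

$$\sqrt N\big(V_N(x)-PV\big)=S_N(|\sigma|^p)+\underbrace{\sqrt N\big(V_N(x)-V_N(y)\big)}_{R_1}+\underbrace{\frac1{\sqrt N}\sum_iD_i}_{R_2}+\underbrace{\sqrt N\Big(\frac1N\sum_i|\sigma_i|^p-PV\Big)}_{R_3}.$$

Lemma 4 gives the stated limit for the first term. We show that the other three tend to zero in probability.

*The term $R_1$.* By (2) and (11),

$$x_{i,l}-y_{i,l}=\sqrt N\int_{t_{i+l-1}}^{t_{i+l}}\Big((a_s-\bar\theta_{i,1})\,ds+\rho_{i,s}\,dB_s\Big),$$

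where

$$\rho_{i,s}=\int_{t_i}^s\Big(\tilde a_u\,du+(\tilde\sigma_{u-}-\bar\theta_{i,2})\,dB_u+(\tilde v_{u-}-\bar\theta_{i,3})\,dW_u\Big).$$

The Cauchy–Schwarz inequality and two applications of the Itô isometry yield

$$\|x_i-y_i\|_2^2\le\frac C{N^2}+C\,E\int_{I_i}|\theta_s-\bar\theta_i|^2\,ds .$$

For $s\in I_i$, Jensen's inequality gives $|\theta_s-\bar\theta_i|^2\le N\int_0^{(m+1)/N}|\theta_s-\theta_{s-h}|^2\,dh$. Summing over $i$,

$$\sum_i\|x_i-y_i\|_2^2\le\frac CN+C\sup_{0\le h\le(m+1)/N}E\int_0^1|\theta_s-\theta_{s-h}|^2\,ds .$$

The right side tends to zero, by continuity of translation in $L^2(\mathbb R)$ along each path and bounded convergence. By (6), $\|R_1\|_1\to0$.

*The term $R_2$.* By (G2), $|D_i|\le CN^{-1/2}(|Z_i|+|Q_i|)^p$, so $ED_i^2\le C/N$. Then (7) gives

$$E\Big(\frac1{\sqrt N}\sum_i(D_i-E_iD_i)\Big)^2\le\frac CN .$$

By (G1) and independence,

$$E_iD_i=|\sigma_i|^p\Big[\psi\Big(\frac{\bar\theta_i}{\sigma_i\sqrt N}\Big)-1\Big].$$

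Since $\sigma_i$ and $\bar\theta_i/\sigma_i$ are bounded, Lemma 5 shows that this is $o(N^{-1/2})$, uniformly in $i$ and $\omega$. Hence $R_2\to0$ in $L^2$.

*The term $R_3$.* The process $\varphi=|\sigma|^p$ is a semimartingale by Itô's formula, since $\sigma$ is bounded away from zero. Integration by parts on each interval $(t_i,t_{i+1}]$ gives

$$\sqrt N\Big(PV-\frac1N\sum_{i=0}^{N-1}\varphi_{t_i}\Big)=\int_0^1\frac{\lceil Ns\rceil-Ns}{\sqrt N}\,d\varphi_s .$$

The integrand is at most $N^{-1/2}$, so the integral tends to zero in probability by (F3). The $m-1$ summands absent from $R_3$ contribute $O(N^{-1/2})$. ∎

### A.5 Jumps in Price and Volatility

**Lemma 7** *Let Assumption 1 hold, and let $x=(x_i)$ be any family with bounded moments. Suppose that $x_i=\Delta_iX$ for all but at most $\nu$ indices, where $\nu$ is a finite random variable not depending on $N$. Then $\sqrt N\big(V_N(\Delta Y)-V_N(x)\big)\to0$ in probability.*

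**Proof.** Let $M_N=\max_i(|\Delta_iX|+|x_i|)$. Bounding the maximum by a sum gives $EM_N^{4p}\le CN$, so $M_N^p=O_P(N^{1/4})$.

Almost surely, for all large $N$, no block contains two jumps of $J$. Then $\Delta_iY$ and $\Delta_iX$ differ in at most one coordinate, so $|\Delta_iY|_{(m-1)}\le M_N$. By (G3), both $|g(\Delta_iY)|$ and $|g(x_i)|$ are at most $CM_N^p$.

If $\nu'$ is the number of jumps of $J$, then $\Delta_iY=x_i$ for all but at most $\nu+m\nu'$ indices. For large $N$, therefore,

$$\sqrt N\,\big|V_N(\Delta Y)-V_N(x)\big|\le C(\nu+m\nu')\,N^{-1/2}M_N^p=O_P(N^{-1/4}).\qquad∎$$

**Proof of Proposition 2.** For consistency, combine Lemma 3 with Lemma 7 applied to $x=\Delta X$. For the CLT, combine Lemma 6 with Lemma 7 applied to the family (11), taking $\nu$ to be $m$ times the number of jumps of $\tilde J$. The factor $N/(N-m+1)=1+O(1/N)$ affects neither limit. ∎

### A.6 The RNT Functional

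**Lemma 8** *If $p\ge1$, and $k_H<m$ or $j<H$, then $m\ge2$ and $g^{RNT}$ satisfies (G1)–(G3).*

**Proof.** The normalizing constants in (4) are finite and positive, and (G1) is immediate.

Order statistics are 1-Lipschitz for the maximum norm. Applying this to both layers,

$$\big|g^{RNT}(x)-g^{RNT}(y)\big|\le C\max_l\big||x_l|^p-|y_l|^p\big|\le C(|x|+|y|)^{p-1}|x-y|,$$

which is (G2).

Either hypothesis implies $k_j\le m-1$, and in particular $m\ge2$. The $j$-th smallest of $H$ numbers is at most the largest of the first $j$. Hence

$$0\le g^{RNT}(x)\le C\max_{h\le j}f_{k_h}(x)\le C|x|_{(m-1)}^p,$$

which is (G3). ∎

**Proof of Proposition 1.** By Lemma 8, Proposition 2 applies to $g^{RNT}$. For even $p$ we have $|\sigma|^p=\sigma^p$, which gives both statements. ∎
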